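# Logarithmic Bounds on the Price of Decentralization in Resilient $H_\infty$ Estimation over Two-Way Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much $H_\infty$ performance is lost when an observer network rejects biasing attacks by local feedback instead of centralized feedback. The plant is time varying with a nondegenerate disturbance. The links are noisy, two-way and not limited in bandwidth. The controllers are trusted, share a clock, and see only innovations. Given any upper bound $\gamma$ on the optimal centralized level, we construct linear node controllers, computed in real time from local models, whose level is at most $C\sqrt\rho\,\gamma\log(\kappa(1+\gamma))$. Here $C$ is an absolute constant, $\kappa$ bounds the coefficients and the inverse disturbance intensity, and $\rho$ is at most the largest degree when opposite links have equal gains. The factor $\sqrt\rho$ is necessary in the worst case. For linear controllers designed from local models, the logarithm cannot be replaced by any smaller power of it. Even centrally designed linear node controllers must lose its fourth root on some networks.

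## 1 Introduction

An adversary who takes over some nodes of an observer network can bias the estimates at all nodes. Deghat et al. [3] showed that such attacks can be detected from the innovations of the observers. Ugrinovskii [1, 2] used the detectors in feedback to cancel the attack. With a decoupling technique (cf. [4]), each node computes its own part of that design in real time.

The performance guarantees in these papers rest on sufficient conditions, stated as matrix inequalities and Riccati equations. They do not say how far the resulting attenuation level is from the best possible one. In particular, they leave open whether decentralized operation and local design become more costly as the network grows.

We answer this question for networks with two-way links. The benchmark is the optimal level $\gamma_c$ of a single controller that knows all models and receives all innovations. Given $\gamma\ge\gamma_c$, our node controllers attain the level
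$$C\sqrt\rho\,\gamma\,\mathcal L,\qquad \mathcal L=\log(\kappa(1+\gamma)).$$
The parameters $\kappa$ and $\rho$ are defined in Section 3. The bound has no other dependence on the number of nodes, the topology, the message matrices or the order of the plant. Unlike [1, 2], the design needs no separate channels between the detectors. The nodes communicate by adding fast waveforms to their estimates, and the full energy of these waveforms is counted as estimation error. This requires a common clock and sufficient bandwidth. As in [1], the controllers themselves are not attacked.

The logarithm is not an artifact of the method. Linear controllers designed from local models must lose a factor of order $\mathcal L^{1-\delta}$ in the worst case, for every $\delta>0$. Linear node controllers designed with full knowledge of the system must still lose a factor of order $\mathcal L^{1/4}$. Both bounds hold with $\rho=1$, on examples of growing plant order and degree.

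The closest comparisons with centralized performance concern other models. Shin et al. [5] prove near-optimality of truncated LQR feedback on graphs of subexponential growth, using exact states from several hops away. Bergeling et al. [6] obtain optimal sparse $H_\infty$ controllers for plants with special structure. Approximately optimal signalling between two controllers is studied in [7], and design from limited model information in [8, 9].

We borrow several tools. Signalling through the controlled state goes back to [10, 11]. Our schedule adapts the binary tree mechanism for noisy partial sums [12, 13], and its analysis uses the Rademacher–Menshov argument. The lower bounds combine the growth of triangular truncation [14], the averaging arguments of Rudin [15] and Lindenstrauss [16], and a higher-order form of the adversary method of quantum query complexity [17].

*Notation*: $\|\cdot\|$ is the Euclidean, $\ell_2$, $L_2$ or induced norm, according to the argument. $\|\cdot\|_T$ is the norm of $L_2[0,T]$, and $\|\cdot\|_\infty$ is the maximum norm. A prime denotes the transpose. We write $a\lesssim b$ if $a\le Cb$. The constant is absolute in Section 4 and may depend on one fixed integer $n$ in Section 5.

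## 2 Biasing attacks on controlled observers

The plant, the measurements at nodes $i=1,\dots,N$, and the messages from the neighbours $j\in\mathbf N_i$ are
$$\dot x=A(t)x+B(t)w,\qquad y_i=C_i(t)x+v_i,\qquad c_{ij}=W_{ij}\hat x_j+v_{ij}.$$
The noise matrices of [1] are assumed nondegenerate and have been normalized to the identity. Every node may be misappropriated, in which case it runs
$$\dot{\hat x}_i=A\hat x_i+F_i(f_i-\varphi_i)+Bf_i^0-u_{i1},\qquad \dot\varphi_i=-u_{i2}.$$
Here $f_i$ is the biasing input, $\varphi_i$ is its estimate, and $f_i^0\in L_2$ is a masking input. The control $u_i=(u_{i1},u_{i2})$ contains all correction terms, including the usual observer gains. It is generated from the innovations $\zeta_i=y_i-C_i\hat x_i$ and $\zeta_{ij}=c_{ij}-W_{ij}\hat x_i$.

A biasing input is admissible if $f_i=\hat f_i-\nu_i$, where $\dot{\hat f}_i=-\nu_i$ and $\nu_i\in L_2$. This is the tracking model of [1] with $G_i(s)=I$. It includes every constant plus an $L_2$ signal.

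Put $z_i=(x-\hat x_i,\ \hat f_i-\varphi_i)$ and $w_i=(w-f_i^0,\ \nu_i)$, and pad $C_i$, $W_{ij}$ with zero columns. Then
$$\dot z_i=\mathbf A_iz_i+\mathbf B_iw_i+u_i,\qquad \zeta_i=C_iz_i+v_i,\qquad \zeta_{ij}=W_{ij}(z_i-z_j)+v_{ij},\tag{1}$$
$$\mathbf A_i=\begin{bmatrix}A&-F_i\\0&0\end{bmatrix},\qquad \mathbf B_i=\begin{bmatrix}B&F_i\\0&-I\end{bmatrix}.$$
From now on $z,w,u,v,\zeta$ denote the stacked signals, and $\mathbf A,\mathbf B,\mathbf C$ the block diagonal matrices. Let $\mathbf Wz=(W_{ij}(z_i-z_j))_{i,j}$ and $Mz=(\mathbf Cz,\mathbf Wz)$, so that $\zeta=Mz+v$.

Because of the masking inputs, the $w_i$ are unrelated to each other. We let $d=(z(0),w,v)$ be arbitrary, with $\|d\|^2=\|z(0)\|^2+\|w\|^2+\|v\|^2$.

## 3 Problem Formulation

We make two assumptions.

**A1.** The coefficients are piecewise continuous. For some $\kappa\ge2$ and all $t$, the norms of $\mathbf A,\mathbf B,M$ are at most $\kappa$, and $\mathbf B\mathbf B'\ge\kappa^{-2}I$.

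**A2.** The matrices $W_{ij}$ are constant and nonzero, and $j\in\mathbf N_i$ if and only if $i\in\mathbf N_j$.

Define
$$\rho=\max\Big\{1,\ \max_j\Big\|\sum_{i\in\mathbf N_j}\frac{W_{ij}'W_{ij}}{\|W_{ji}\|^2}\Big\|\Big\}.$$
If $\|W_{ij}\|=\|W_{ji}\|$ on all links, then $\rho$ is at most the largest degree.

A *controller* is a causal map $\zeta\mapsto u$. It may be nonlinear, time varying or infinite dimensional. All feedback loops, including those of individual nodes, are required to be well posed. The *level* of a controller is the least $\Gamma$ such that $\|z\|\le\Gamma\|d\|$ for all $d$. A finite level gives $x-\hat x_i\in L_2$ and $f_i-\varphi_i\in L_2$, which is the resilience property of [1]. Let $\gamma_c$ be the infimum of the levels of all controllers.

A controller is *distributed* if each $u_i$ depends only on $\zeta_i$ and $\zeta_{ij}$, $j\in\mathbf N_i$. A *local design* is a rule that determines the controller of node $i$ from $\mathbf A_i,\mathbf B_i,C_i$, the communication network with its matrices $W_{jk}$, and two numbers $\kappa$ and $\gamma\ge\gamma_c$. Our problem is to compare the levels of distributed controllers, and of local designs, with $\gamma_c$.

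Call a solution of (1) with $u=0$ *free*. The following characterization is classical; cf. [18].

**Lemma 1.** *$\gamma_c$ is the least $\gamma$ such that, for all free solutions and all $T$,*
$$\|z\|_T^2\le\gamma^2\big(\|z(0)\|^2+\|w\|_T^2+\|Mz\|_T^2\big).\tag{2}$$

*Proof.* A controller of finite level maps $\zeta=0$ to $u=0$. Given a free solution, take $v=-Mz$ on $[0,T]$ and switch the disturbances off afterwards. This proves necessity.

Conversely, assume (2), let $\gamma_1>\gamma$, and solve
$$\dot Y=\mathbf AY+Y\mathbf A'+\mathbf B\mathbf B'-Y(M'M-\gamma_1^{-2}I)Y,\qquad Y(0)=I.$$
While $Y$ exists it is positive definite, and $V=z'Y^{-1}z$ satisfies
$$\dot V=\|w\|^2+\|Mz\|^2-\gamma_1^{-2}\|z\|^2-\|w-\mathbf B'Y^{-1}z\|^2+2z'Y^{-1}u.$$
Take $u=0$ and $w=\mathbf B'Y^{-1}z$. By (2), $V(T)\ge(1-\gamma^2/\gamma_1^2)(\|z(0)\|^2+\|w\|_T^2)$. The right side dominates a multiple of $\|z(T)\|^2$ on bounded intervals, so $Y$ cannot escape in finite time. The control $u=-YM'\zeta$ then gives $\dot V\le\|w\|^2+\|v\|^2-\gamma_1^{-2}\|z\|^2$. ∎

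## 4 Design of near-optimal resilient observers

Fix a finite $\gamma\ge\gamma_c$. Applying (2) with $w=0$ and $T=1/\kappa$ gives $1\le\gamma^2(e^2\kappa+\kappa^2)$. Hence
$$\gamma\ge1/(3\kappa).\tag{3}$$

### 4.1 Analysis of sampled error dynamics

Divide time into slots $J_k=[t_k,t_{k+1})$, $t_k=kh$, where $(1+\gamma)\kappa^2h$ is below a small absolute constant. On $J_k$, node $i$ chooses a function $a_i$ with $a_i(t_k)=0$ and applies $u_i=\dot a_i-\mathbf A_ia_i$. Then $z=z^\circ+a$, where $z^\circ$ is the free solution starting from $z(t_k)$. For either endpoint $\tau$ of the slot,
$$\sqrt h\,\sup_{t\in J_k}\|z^\circ(t)-z^\circ(\tau)\|\lesssim\kappa h\big(\sqrt h\,\|z^\circ(\tau)\|+\|w\|_{L_2(J_k)}\big).\tag{4}$$

Put $Z(k)=\sqrt h\,z(t_k)$. The three thirds of the slot are used as follows.

1. *Measurement.* The nodes set $a=0$.
2. *Communication.* They set $a=\sum_q\psi_q(t)\mathbf s_q$. The scalar waveforms $\psi_q$ are smooth, have zero mean and unit $L_2$ norm, and occupy successive disjoint intervals, called rounds.
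3. *Correction.* They move $a$ linearly from $0$ to $-\hat Z(k)/\sqrt h$, where $\hat Z(k)$ is their estimate of $Z(k)$.

In round $q$, integrating the link innovations against $\psi_q$ gives
$$\mathbf W\mathbf s_q+\tilde v_q,\qquad \tilde v_q=\int\psi_q\big((v_{ij})+\mathbf W(z^\circ-z(t_k))\big)\,dt.\tag{5}$$
Let $\mathbf s(k)$ and $\tilde v(k)$ collect all $\mathbf s_q$ and $\tilde v_q$ of the slot. With $\Phi$ the transition matrix of $\mathbf A$,
$$Z(k+1)=\Phi(t_{k+1},t_k)Z(k)-\hat Z(k)+\sqrt h\int_{J_k}\Phi(t_{k+1},t)\mathbf Bw\,dt.\tag{6}$$

Let $P_k=h\int_{J_{k-1}}\Phi(t_k,t)\mathbf B\mathbf B'\Phi(t_k,t)'dt$. By A1, $\|P_k^{-1/2}\|\lesssim\kappa/h$. For $k\ge1$, define block row $k$ of an operator $G$, and the data $\mathbf y(k)$, by the following table.

| Row of $(GX)(k)$ | Entry of $\mathbf y(k)$ |
|---|---|
| $P_k^{-1/2}\big(X(k)-\Phi(t_k,t_{k-1})X(k-1)\big)$ | $-P_k^{-1/2}\hat Z(k-1)$ |
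| $h^{-1/2}\mathbf C(\cdot)X(k)\in L_2(J_{k-1})$ | $(\zeta_i)-\mathbf C\big(a+\hat Z(k-1)/\sqrt h\big)$ on $J_{k-1}$ |
| $\mathbf WX(k)$ | $3h^{-1/2}\int_{t_k}^{t_k+h/3}(\zeta_{ij})\,dt$ |

Each node projects its second entry orthogonally onto the finite-dimensional range of the corresponding row. For $k=0$, the first row is $h^{-1/2}X(0)$ with datum $0$, and the second is absent. The first two rows involve one node at a time and are called *local*. The third is the *link* row. Every datum is known to its node when communication in slot $k$ begins.

Let $G_k$ be the leading section of $G$ up to step $k$. Let $d_k$ be the norm of $(w,v)$ on $J_k$, and put $d_{-1}=\|z(0)\|$, $Z(-1)=0$.

**Lemma 2.** *We have $\mathbf y=GZ+D$, where*
$$\|D(k)\|+\|\tilde v(k)\|\lesssim d_{k-1}+d_k+\kappa^2h\big(\|Z(k-1)\|+\|Z(k)\|\big).\tag{7}$$
*Moreover, with $\bar G=C\kappa/h$ and $\bar\gamma=C\gamma$ for an absolute constant $C$,*
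$$\|G_k\|\le\bar G,\qquad \|X\|\le\bar\gamma\|G_kX\|\quad\text{for all }k\text{ and }X.\tag{8}$$

*Proof.* By (6) and the definition of $P_k$, the error in the first row is at most $d_{k-1}$. Before projection, the error in the second is $(v_i)+\mathbf C(z^\circ-z^\circ(t_k))$ on $J_{k-1}$. This error, the link row error and $\tilde v(k)$ are bounded using (4), together with Bessel's inequality for (5). This proves (7). The bound on $\|G_k\|$ is immediate.

Given $X(0),\dots,X(k)$, take the free solution with $z(t_j)=X(j)/\sqrt h$ and with $w$ of least energy. Then $\|z(0)\|^2+\|w\|_{t_k}^2$ equals the squared norm of the first rows of $G_kX$. Replace $z$ by $z(t_j)$ on each $J_{j-1}$. By (2) and (4),
$$\|X\|\lesssim(\gamma+\sqrt h)\|G_kX\|+(\gamma\kappa^2h+\kappa h)\big(\|X\|+\|G_kX\|\big).$$
Now (8) follows from (3) and the smallness of $h$. ∎

### 4.2 The design algorithm

The nodes estimate $Z$ from $\mathbf y$ by least squares. Solving each problem afresh would spend too much signalling energy. Updating the previous solution would let the link noise accumulate. The design avoids both effects in three steps.

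1. A single least squares problem is solved over the noisy links.
2. Successive problems are arranged so that each solution depends on few noisy updates.
3. This finite-horizon procedure is run on overlapping windows.

In the first two steps, the indices of a window are numbered $1,2,\dots$. The bounds (8) hold for its sections, since a sequence can be extended by zero into the past. Put $G_t^+=(G_t'G_t)^{-1}G_t'$ and $Q_t=I-G_tG_t^+$. Both operators ignore rows after $t$, and their outputs are extended by zero.

#### 4.2.1 Least squares over noisy links

The rounds (5) provide two operations, each with an adjustable gain $g$.

*Forward.* Sending $gX$ yields $\mathbf WX$ with error $\tilde v/g$. The signal norm is $g\|X\|$.

*Backward.* Suppose node $i$ holds a vector $r_{ij}$ for each $j\in\mathbf N_i$. It sends the entries of $gr_{ij}$ one at a time along a top right singular vector of $W_{ji}$, while node $j$ is silent. Node $j$ obtains $r_{ij}$ with error $\hat v_{ij}/(g\|W_{ji}\|)$, where $\sum\|\hat v_{ij}\|^2\le\|\tilde v\|^2$. Since
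$$(\mathbf W'r)_j=\sum_i(W_{ji}'r_{ji}-W_{ij}'r_{ij}),$$
the nodes obtain $\mathbf W'r$ with error at most $\sqrt\rho\|\tilde v\|/g$. The signal norm is $g\|r\|$.

**Lemma 3.** *Let $\alpha\ge1$ and $0<\varepsilon\le1/\alpha$. Given data $b$ for the rows of $G_t$, the nodes can compute, by linear operations in finitely many rounds, vectors*
$$\Delta=G_t^+(b+\mu+\beta),\qquad r=b-G_t\Delta+\mu.$$
*The error $\mu$ vanishes on local rows. With $\mathbf s$ and $\tilde v$ collecting all the rounds used,*
$$\|\mu(t)\|\le\|\tilde v\|,\qquad \|\mu_{<t}\|+\|\beta\|\lesssim\|\tilde v\|/\alpha+\varepsilon\|b\|,\tag{9}$$
$$\|\mathbf s\|\lesssim\alpha\|\Delta_{<t}\|+\|\Delta(t)\|+\alpha\sqrt\rho\,\bar\gamma\big(\|Q_tb\|+\|\tilde v\|+\varepsilon\|b\|\big).\tag{10}$$

*Proof.* Write $G=G_t$ and $\tau=\bar G^{-2}$, and take $R\ge(\bar\gamma\bar G)^4/\varepsilon^2$. Starting from $X^0=0$, iterate
$$r^q=b-GX^q+\mu^q,\qquad X^{q+1}=X^q+\tau G'(r^q+\beta^q),\qquad 0\le q<R.$$
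The forward gain is $\alpha/\sqrt R$ on entries before $t$ and $1/\sqrt R$ on entry $t$. Its error is $\mu^q$. The backward gain is $\alpha\sqrt\rho\,\bar\gamma/\sqrt R$. By (8), its error can be written as $G'\beta^q$ at the cost of a factor $\bar\gamma$. If $\langle\cdot\rangle$ denotes the root mean square norm over $q$, then
$$\langle\mu^q(t)\rangle\le\|\tilde v\|,\qquad \langle\mu^q_{<t}\rangle,\ \langle\beta^q\rangle\le\|\tilde v\|/\alpha.$$

The vectors $e^q=G(X^q-G^+b)$ satisfy
$$e^{q+1}=(I-\tau GG')e^q+\tau GG'(\mu^q+\beta^q).$$
On the range of $G$, the eigenvalues of $\tau GG'$ lie in $[\tau/\bar\gamma^2,1]$. Each mode therefore has a nonnegative impulse response with sum one. Consequently
$$\langle e^q\rangle\lesssim\|\tilde v\|+\varepsilon\|b\|,\qquad \|e^R\|\lesssim\|b\|+\sqrt R\,\|\tilde v\|.$$

Let $\Delta,r,\mu,\bar\beta$ be the averages of $X^q,r^q,\mu^q,\beta^q$. Summing the iteration gives $G'(r+\bar\beta)=X^R/(\tau R)$. The formula for $\Delta$ follows with $\beta=\bar\beta-(G^+)'X^R/(\tau R)$. The last term has norm $\lesssim\varepsilon(\|b\|+\|\tilde v\|)$, which proves (9).

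Finally, $\langle X^q-\Delta\rangle\le\bar\gamma\langle e^q\rangle$ and $r^q=Q_tb-e^q+\mu^q$. These give (10). ∎

#### 4.2.2 A dyadic schedule of updates

**Lemma 4.** *Suppose data $GX+D$ arrive at steps $t=1,\dots,k$, where $k<2^L$. For every $\eta>0$, the nodes can produce an estimate $\hat X(t)$ at step $t$, by a linear procedure independent of $k$, such that*
$$\|\hat X-X\|\lesssim\bar\gamma L\,\mathcal E,\qquad \|\mathbf s\|\lesssim\|X\|+\sqrt\rho\,\bar\gamma L\,\mathcal E,\qquad \mathcal E=\|D\|+\|\tilde v\|+\eta\|X\|.$$

*Proof.* *The procedure.* Let $t^-$ be $t$ minus the largest power of two dividing it. Put $I_t=\{t^-+1,\dots,t\}$ and $\mathcal A(t)=\{t,t^-,(t^-)^-,\dots\}\setminus\{0\}$. We use the following facts about binary expansions:

- $\mathcal A(t)$ has at most $L$ elements, and $a\in\mathcal A(t)$ exactly when $a\le t<a+|I_a|$.
- Each index belongs to at most $L$ blocks $I_c$.
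- $I_t\setminus\{t\}$ is partitioned by the blocks $I_c$ with $c\in\mathcal A(t-1)\setminus\mathcal A(t^-)$. We call these $c$ the children of $t$. They satisfy $t-c=|I_c|$.

At step $t$ the nodes compute a trajectory $X^t$ on $\{1,\dots,t\}$ and a residual $r^t$. The initial guess $\tilde X^t$ equals $X^{t^-}$ up to $t^-$, equals $X^c$ on $I_c$ for each child $c$, and is zero at $t$.

Define $b^t$ to be zero on rows up to $t^-$. On the local rows in $I_t$, it is the datum minus $G\tilde X^t$. On the link rows in a child block $I_c$, it is the stored $r^c$. On link row $t$, it is the datum.

Apply Lemma 3 to $b^t$ with $\alpha=\sqrt L$. This gives $\Delta^t$ and $r^t$, with errors $\mu^t,\beta^t$. Set $X^t=\tilde X^t+\Delta^t$ and $\hat X(t)=X^t(t)$.

*An exact error formula.* Let $\pi^t$ be the restriction of $\mu^t$ to $I_t$, and put
$$\sigma^t=\mu^t+\beta^t-\pi^t,\qquad D^t=D+\sum_{c\le t}\pi^c+\sum_{a\in\mathcal A(t)}\sigma^a,\qquad \tilde D^t=D^t-\mu^t-\beta^t.$$
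Since $G$ is lower triangular, the $Q_t$ form an increasing sequence of orthogonal projections. We claim that
$$\xi^t:=X^t-X_{\le t}=G_t^+D^t,\qquad Q_tb^t=(Q_t-Q_{t^-})\tilde D^t.\tag{11}$$
By induction, on the link rows in $I_t$ we have $r^t=G(X-X^t)+D+\sum_{t^-<c\le t}\pi^c$. Also, $\tilde D^t$ agrees with $D^{t^-}$ on rows up to $t^-$. If (11) holds at $t^-$, then on rows up to $t$,
$$b^t=G_t(X-\tilde X^t)+\tilde D^t-Q_{t^-}\tilde D^t,$$
where $Q_0=0$. Since $G_t^+Q_{t^-}=0$, Lemma 3 gives (11) at $t$.

*Bounds for a fixed error vector.* For any $e$ and $s<t$, (8) gives
$$\|(G_t^+e)_{\le s}-G_s^+e\|\le\bar\gamma\|(Q_t-Q_s)e\|.\tag{12}$$
Call $(s,t)$ a dyadic pair if $s,t$ are consecutive multiples of some $2^j$. For each $j$, the corresponding projections $Q_t-Q_s$ are mutually orthogonal. Hence the squares of $\|(Q_t-Q_s)e\|$, summed over all dyadic pairs, total at most $L\|e\|^2$.

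Next, telescope $(G_t^+e)(t)$ through the sections $\min\{k,2^j\lceil t/2^j\rceil\}$, $j=0,\dots,L$. By (12), each of the $L$ differences has $\ell_2$ norm in $t$ at most $\bar\gamma\|e\|$. So does the final term $G_k^+e$. Thus
$$\sum_t\|(G_t^+e)(t)\|^2\le(L+1)^2\bar\gamma^2\|e\|^2.$$

Suppose now that $e$ is present only for $t$ in an interval, and is replaced by zero otherwise. The same bounds hold up to a constant. Indeed, in the sum of the left sides of (12), at most two pairs for each $j$ cross an end of the interval, and each contributes at most $\bar\gamma^2\|e\|^2$.

*Summing the errors.* Let $D^\infty=D+\sum_{c\le k}\pi^c$. On rows up to $t$,
$$D^t=D^\infty+\sum_{a\in\mathcal A(t)}\sigma^a-\sum_{c:\ c^-<t<c\le k}\pi^c_{<c}.$$
Each vector in the two sums is present during an interval of values of $t$, and at most $2L$ of them are present at once. Put
$$\|b\|^2=\sum_t\|b^t\|^2,\qquad \mathcal E_0=\|D\|+\|\tilde v\|+\sqrt L\,\varepsilon\|b\|.$$
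By (9) and the overlap bound for the blocks,
$$\|D^\infty\|^2+L\sum_c\big(\|\sigma^c\|^2+\|\pi^c_{<c}\|^2\big)\lesssim\mathcal E_0^2.$$
Apply the fixed-vector bounds to each vector, and use Cauchy–Schwarz over those present. With (11), we obtain
$$\sum_t\|\xi^t(t)\|^2\lesssim L^2\bar\gamma^2\mathcal E_0^2,\qquad \sum_t\|Q_tb^t\|^2\lesssim L\mathcal E_0^2,\qquad \sum_{(s,t)\text{ dyadic}}\|\xi^t_{\le s}-\xi^s\|^2\lesssim L\bar\gamma^2\mathcal E_0^2.$$

The increment $\Delta^t$ equals $\xi^t-\xi^{t^-}$ up to $t^-$, equals $\xi^t-\xi^c$ on each child block, and equals $X(t)+\xi^t(t)$ at $t$. The pairs $(t^-,t)$ and $(c,t)$ are dyadic. Substitution in (10) proves the lemma with $\mathcal E_0$ in place of $\mathcal E$.

Finally, $b^t=G_t\Delta^t-G_tG_t^+(\mu^t+\beta^t)+Q_tb^t$. Hence $\|b\|\lesssim\bar G(\|X\|+\bar\gamma L\mathcal E_0)$. For $\varepsilon$ small enough in terms of $\bar G,\bar\gamma,L,\eta$, this implies $\mathcal E_0\le2\mathcal E$. ∎

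#### 4.2.3 The main result

**Theorem 1.** *There are an absolute constant $C$ and a local design of linear controllers with the following properties. Suppose A1 and A2 hold and $\gamma_c\le\gamma<\infty$. Then:*

*(i) For all disturbances and admissible attacks,*
$$\|z\|\le C\sqrt\rho\;\gamma\,\log\big(\kappa(1+\gamma)\big)\,\|d\|.$$

*(ii) Without disturbances and attacks, $x-\hat x_i$ and $\varphi_i$ tend to zero exponentially.*

*(iii) Each node controller is a finite-dimensional sampled-data system driven by a common clock. It uses only past and present values of the node's coefficients.*

*Proof.* Put $k_0=2^{L-1}$, $h=(\kappa k_0)^{-1/2}$ and
$$\eta=\kappa^2h+\frac{\kappa}{hk_0}=2\kappa^{3/2}k_0^{-1/2}.$$
We can choose $L\lesssim\log(\kappa(1+\gamma))$ so that $(1+\gamma)L\eta$ is below any prescribed absolute constant.

The functions $\chi_m(k)=\max\{0,1-|k-mk_0|/k_0\}$, $m\ge0$, sum to one on $k\ge0$. Each is supported on fewer than $2^L$ steps, and at most two are nonzero at any step. Run Lemma 4 on the data $\chi_m\mathbf y$ in each window, using separate rounds. Let $\hat Z(k)$ be the sum of the current outputs. This defines controllers satisfying (iii).

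Only the first row of $G$ fails to commute with $\chi_m$. Therefore $\chi_m\mathbf y=G(\chi_mZ)+D_m$, where
$$\|D_m(k)\|\lesssim\|D(k)\|+\frac{\kappa}{hk_0}\|Z(k-1)\|.$$
Let $I=[k_1,k_2]$ and $I^*=[k_1-2^L,k_2]$, with subscripts denoting $\ell_2$ norms over these steps. Apply Lemma 4 to the windows that meet $I$, stopped at $k_2$. By (7),
$$\|Z-\hat Z\|_I\lesssim\gamma L\mathcal F,\qquad \|\mathbf s\|_I\lesssim\|Z\|_{I^*}+\sqrt\rho\,\gamma L\mathcal F,\qquad \mathcal F=\|(d_k)\|_{I^*}+\eta\|Z\|_{I^*}.\tag{13}$$
By (6),
$$\|Z(k+1)\|\le\|Z(k)-\hat Z(k)\|+C\kappa h(\|Z(k)\|+d_k).$$
Since $\kappa h\le3\gamma\eta$ by (3), our choice of $L$ gives
$$\|Z\|_{[k_1+1,k_2+1]}\le C\gamma L\|(d_k)\|_{I^*}+\tfrac12\|Z\|_{I^*}.\tag{14}$$

Take $k_1=0$, use $\|Z(0)\|\lesssim\gamma\|z(0)\|$, absorb the last term, and let $k_2\to\infty$. This yields $\|Z\|\lesssim\gamma L\|d\|$. Also,
$$\|z\|_{L_2(J_k)}\lesssim\|Z(k)\|+\|\hat Z(k)\|+\|\mathbf s(k)\|+\kappa h\,d_k.$$
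Together with (13), this proves (i).

If $w=v=0$, then (14) shows that the tail norm of $Z$ is eventually halved every $2^L+1$ steps. By (13), $\hat Z$ and $\mathbf s$ also decay exponentially, and so does $z(t)$. Without an attack we may take $\hat f_i=0$, which proves (ii). ∎

Thus, under A1 and A2, a distributed controller of finite level exists exactly when (2) holds for some $\gamma$. In a family of networks with bounded $\kappa$ and $\rho$, the distributed levels can be kept bounded exactly when the centralized levels are bounded.

Backward transmissions along a matching of the graph can share a round. The signalling rate and the memory per node are then polynomial in $\kappa$, $\gamma$, the largest degree and the local dimensions. They do not depend on $N$, but they may be large.

## 5 Limits of distributed performance

We now show that the logarithm cannot be removed. Robustness against link noise forces a linear distributed controller to depend smoothly on certain parameters of the network. Causality forces a derivative with respect to these parameters to be a triangular truncation, which has large norm.

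Notation for the constructions is local to this section. Fix $n\ge1$ and let $\ell$ be large. We use complex matrices, and the actual system is their real form. Its complexification is the direct sum of the complex system and its conjugate. Linear controllers extend to the complexification with the same level. We take all test signals and read-outs in the first summand.

### 5.1 A family of matrices

Let $\mathbb G$ be the group of $\ell$-tuples $\omega$ of cube roots of unity, with uniform probability. Its characters are $\chi_\alpha(\omega)=\prod_j\omega_j^{\alpha_j}$, $\alpha\in\{-1,0,1\}^\ell$. Indices are ordered lexicographically.

Let $H\subset L_2(\mathbb G)$ be spanned by $\chi_t$, $t\in\{0,1\}^\ell$. For $\theta:\mathbb G\to\mathbb C$, let $T(\theta)$ be the compression to $H$ of multiplication by $\theta$. Its entries are the Fourier coefficients $T(\theta)_{ts}=\hat\theta(t-s)$. Thus $T(\theta)$ is lower triangular for $\theta$ in $\mathcal V=\operatorname{span}\{\chi_\alpha:\alpha\ge0\}$. Write $\theta_-=\sum_{\alpha<0}\hat\theta(\alpha)\chi_\alpha$.

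**Lemma 5.** *(i) Some $\theta$ with $\|\theta\|_\infty\le1$ satisfies $\|T(\theta_-)\|\ge(\ell-1)/11$.*

*(ii) There is an operator $\mathcal N(\theta)$, linear in $\theta$ and zero for $\theta\in\mathcal V$, such that*
$$\|(T(\theta)g)_{<\tau}\|\le\|\mathcal N(\theta)g\|\quad\text{whenever }g\in H\text{ and }g_{<\tau}=0.$$
*The stacked operator $(\ell+1)^{-1/2}[T(\theta);\mathcal N(\theta)]$ has the form $U\theta V$. Here $U,V$ are fixed contractions, and $\theta$ acts by multiplication on vector functions on $\mathbb G$.*

*Proof.* (i) Let $g$ be the unit vector with entries $2^{-\ell/2}(-1)^{t_1+\dots+t_\ell}$. Then $\langle g,T(\chi_\alpha)g\rangle=(-1/2)^{|\operatorname{supp}\alpha|}$. Hence $\langle g,T(\theta_-)g\rangle=\mathbb E[\theta\,\Xi]$, where
$$\Xi=-\frac12\sum_j\omega_j\prod_{i>j}(1-\operatorname{Re}\omega_i).$$
Each factor in the product is $0$ or $3/2$.

For $1\le k<\ell$, consider the event that $\omega_{\ell-k}=1$ and the last $k$ coordinates differ from $1$. These events are disjoint and have probabilities $\frac13(\frac23)^k$. On the $k$th event, $\operatorname{Im}\Xi$ is a sum of independent symmetric terms, one of which has modulus $\frac{\sqrt3}4(\frac32)^{k-1}$. Therefore $\mathbb E|\Xi|\ge(\ell-1)\sqrt3/18$. Choose $\theta$ so that $\theta\Xi=|\Xi|$.

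(ii) For $1\le l\le\ell$, write $\omega=(a,b)$, where $a$ consists of the first $l$ coordinates. Let $P_l$ be the orthogonal projection, acting in $a$, onto the characters with $(\alpha_1,\dots,\alpha_l)<0$. With $\tilde a$ an independent copy of $a$, define
$$(\mathcal N_l(\theta)g)(\tilde a,a,b)=(P_l\theta)(\tilde a,b)\,g(a,b).$$
Let $\mathcal N$ be the stack of these operators. It vanishes on $\mathcal V$. Each $\mathcal N_l$, like $T$, is an isometry followed by multiplication by $\theta$ and a projection. This gives the factorization.

The set $\{t<\tau\}$ is the disjoint union, over $l$ with $\tau_l=1$, of the blocks with prefix $p=(\tau_1,\dots,\tau_{l-1},0)$. Every $s\ge\tau$ has a larger prefix. On this block, the entries of $T(\theta)g$ are therefore Fourier coefficients of
$$b\mapsto\mathbb E_a\big[\overline{\chi_p(a)}\,(P_l\theta)(a,b)\,g(a,b)\big].$$
By the Bessel and Cauchy–Schwarz inequalities, their norm is at most $\|\mathcal N_l(\theta)g\|$. Sum the squares over $l$. ∎

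### 5.2 Two test networks

Set $\gamma=3^{(n+2)\ell}$ and $\Lambda=\gamma^{2n+2}$, and let $m$ be a large integer. We construct a *star*, for which $\lambda=1$, and a *lattice*, for which $n=1$ and $\lambda=(\ell+1)^{-1/2}$. All terms involving $\mathcal N$ are omitted for the star. Neither network needs a biasing channel $F_i$.

**Channels.** To each pair $(j,\omega)$, with $1\le j\le n$ and $\omega\in\mathbb G$, assign channels $c$ with weights $a_c$.

- The star has two groups of $m$ channels, with weights $1/(2m)$ and $\mathrm i/(2m)$.
- The lattice has four channels, with weights $\pm1/(4\mathrm i)$ and $\pm1/4$.

For a diagonal unitary $\Theta=(\Theta_c)$, put $\theta^j(\omega)=\sum_ca_c\Theta_c$, the sum being over the channels of $(j,\omega)$.

Let $\mathcal H=H^{\otimes n}$. In the factorizations above, distribute the coordinate at $\omega$ over its channels with factors $|a_c|^{1/2}$, and recombine with factors $a_c|a_c|^{-1/2}$. Since $\sum_c|a_c|=1$, this gives fixed contractions, acting on the $j$th tensor factor, such that
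$$U_j\Theta V_j=\lambda T(\theta^j),\qquad U_{\mathcal N}\Theta V_1=\lambda\mathcal N(\theta^1).$$
Each node has coordinates $\xi=(y_0,\dots,y_n,p_1,\dots,p_n,q_1,\dots,q_n)$. Here $y_j\in\mathcal H$, and $p_j,q_j$ lie in the target space of $V_j$. We write $p^c,q^c$ for the components in channel $c$.

**Links.** All message matrices are coordinate projections, equal in the two directions.

The star has one hub and one leaf for each channel $c$. Their link carries $(p^c,q^c)$. Leaf $c$ has a sign $\sigma_c$ in its sensor, and $\Theta_c=\sigma_c$. We allow only those sign patterns for which $\theta=(\theta^1,\dots,\theta^n)$ lies in
$$\Omega=\{\theta:\ \|\theta^j\|_\infty<1/4,\ \operatorname{dist}_\infty(\theta^j,\mathcal V)<1/\gamma\ \text{ for all }j\}.$$

The lattice has a hub at each point $i$ of a discrete torus of side $m$, with one direction $e_c$ per channel. Leaf $(i,c)$ is linked to hub $i$ through $q^c$ and to hub $i+e_c$ through $p^c$. All its signs are $\sigma_c=1$. At spatial frequency $\phi$, we put $\Theta_c=e^{\mathrm i\phi_c}$.

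In both networks the projections at any node are mutually orthogonal, so $\rho=1$.

**Sensors and plant.** Time is divided into unit intervals. In the first interval, each hub reads
$$y_0/\gamma,\qquad p_j-V_jy_{j-1},\qquad y_j/\gamma-U_jq_j\quad(1\le j\le n),\qquad U_{\mathcal N}q_1.$$
In the same interval, a leaf of channel $c$ reads $q^c-\sigma_cp^c$ and all its coordinates other than $p^c,q^c$.

Next, list the words $a=(t_1,\dots,t_j)$, with $0\le j\le n$ and $t_i\in\{0,1\}^\ell$, in dictionary order. Let $[a]$ denote restriction to these first $j$ tensor indices. Each word of length $j$ receives two successive intervals.

1. The hubs read $y_{j-1}[a]$, if $j\ge1$.
2. The coordinates $(p_{j+1},q_{j+1})[a]$ are *active* at all nodes. If $j=n$, the coordinate $y_n[a]$ is active instead.

This schedule ends at a time $t_*\lesssim2^{n\ell}\le\gamma$. Fix a smooth bump $b\ge0$ of unit $L_2$ norm, supported inside a unit interval, and repeat it periodically. Let $\Pi(t)$ project onto the active coordinates. Put $S(t)=\Lambda^{-1}I+b(t)\Pi(t)$ up to $t_*$, and $S(t)=\Lambda^{-1}e^{t_*-t}I$ afterwards.

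Take $A=\dot SS^{-1}$ and $B=\Lambda^{-4}I$. Let $C_i(t)$ be the rows read at time $t$, multiplied on the right by $S^{-1}$. For large $\ell$, A1 holds with $\kappa=\Lambda^4$. The free solutions with $w=0$ are $z_i=S(t)\xi_i$, with $\xi_i$ constant.

**Lemma 6.** *The lattice and all allowed stars satisfy $\gamma_c\lesssim\gamma$, uniformly in $m$.*

*Proof.* We verify (2). The response to $w$ has norm $\lesssim\Lambda^{-3}t_*\|w\|$, and $\|M\|\lesssim\Lambda$. We may therefore assume $w=0$.

Put $\mathcal J=\|z(0)\|+\|Mz\|_T$. The part of $z$ not involving $b$ has norm $\lesssim\sqrt{t_*}\|z(0)\|$. It remains to bound the active parts, so let $T>1$. For the lattice, take the spatial Fourier transform. The error bounds below are in $\ell_2$ over words and frequencies.

Let $\mathcal P_j$ be the set of words of length $j$ whose activation has begun by time $T$. Let $Y_j$ be the norm of the hub coordinates $y_j[a]$, $a\in\mathcal P_j$. Clearly $Y_0\le\gamma\mathcal J$.

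If a word $a$ of length $j-1$ has an extension in $\mathcal P_j$, its own activation is complete. The link outputs and the first readings then give
$$(q_j-\Theta p_j)[a]=O(\mathcal J),\qquad y_j[a]=\gamma\lambda T(\theta^j)y_{j-1}[a]+O(\gamma\mathcal J).$$
For the lattice they also give $\lambda\mathcal N(\theta^1)y_0=O(\mathcal J)$.

The extensions of $a$ in $\mathcal P_j$ form an initial segment, on which $y_{j-1}[a]$ has been read. That part of $y_{j-1}[a]$ contributes $O(\gamma\mathcal J)$ to $Y_j$. The remaining part acts through a block of $T(\theta^j)$ above the diagonal. For the star, this block has norm at most $1/\gamma$. For the lattice, its contribution is $O(\gamma\mathcal J)$ by Lemma 5(ii). Thus $Y_j\lesssim Y_{j-1}+\gamma\mathcal J$, and all $Y_j$ are $O(\gamma\mathcal J)$.

The rows $p_{j+1}-V_{j+1}y_j$ now bound the active $p$ coordinates of the hubs. The link outputs and the leaf readings bound all other active parts, also during an incomplete activation. Hence $\|z\|_T\lesssim\gamma\mathcal J$. ∎

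### 5.3 Consequences of causality and robustness

Suppose that linear distributed controllers attain a level $\Gamma\ge\gamma$ for infinitely many $m$. For the star, we require that they come from one local design and attain this level for all allowed signs. Let $K:d\mapsto z$ be the closed loop map.

Given $g\in\mathcal H$, assign to the hub the values
$$y_0=g,\qquad p_j=V_jy_{j-1},\qquad q_j=\Theta p_j,\qquad y_j=\gamma U_jq_j.$$
For the lattice, multiply them by the normalized plane wave of frequency $\phi$. Each leaf copies the coordinates carried by its links and is zero elsewhere. All link outputs and leaf readings of the resulting free solution $z$ vanish.

The disturbance $(z(0),0,-Mz)$ produces zero innovations, so $K$ maps it to $z$. Integration against suitably normalized bumps recovers $y_n$ from $z$, and this read-out is a contraction. Splitting the disturbance into its components gives
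$$\gamma(\gamma\lambda)^n\bigotimes_jT(\theta^j)\,g=rg+\gamma\lambda\,k\,\mathcal N(\theta^1)g+\sum_{j=1}^nZ_jy_{j-1}+O(\Gamma\gamma^{n+1}\|g\|/\Lambda).\tag{15}$$
Here $r$ and $k$ are compressions of $-K$ from hub sensor noise to hub state, so their norms are at most $\Gamma$. Also $\|Z_j\|\le\gamma\Gamma$. By causality, the $(t,p)$ entry of $Z_j$ vanishes if $(p_1,\dots,p_j)>(t_1,\dots,t_j)$.

For the star, average (15) over all sign patterns with the same $\theta$. For the lattice, associate with $\theta\in\Omega$ the frequencies $\pm\arcsin(2\operatorname{Re}\theta(\omega))$ and $\pm\arcsin(2\operatorname{Im}\theta(\omega))$, and approximate them by frequencies of the torus.

**Lemma 7.** *Along a subsequence $m\to\infty$, the matrices $r$ and $k$ converge to smooth functions on $\Omega$. For $0\le q\le n+1$, their derivatives of order $q$, in directions of maximum norm one, have norm $\lesssim\Gamma^{q+1}$.*

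*Proof.* *The lattice.* For a frequency $\delta$ of the torus, multiply all signals of hub $i$ and of the leaves $(i,c)$ by $e^{\mathrm i\delta\cdot i}$. This unitary map commutes with the plant and with every linear node controller. Conjugating the closed loop by it only inserts factors $e^{\pm\mathrm i\delta_c}$ in the messages between different sites.

These factors act as an additional link noise $E(\delta)z$, where $\|E(\delta)\|\le e^{\|\delta\|_\infty}-1$. Thus the compression of $K$ at frequency $\phi+\delta$ equals that of $K(I-E(\delta)K)^{-1}$ at frequency $\phi$. The latter is analytic and bounded by $2\Gamma$ for complex $\delta$ with $\|\delta\|_\infty<1/(4\Gamma)$. Montel's theorem, Cauchy's estimates and the chain rule prove the claim.

*The star.* Let the patterns $\sigma$ and $\tilde\sigma$ differ on a set $F$ of leaves. Since the design is local, the controllers outside $F$ coincide. Let $W_c$ be the message matrix of leaf $c$. For each $c\in F$, let $E_Fz$ place the noise $-W_cz_c$ at the hub's end of the link, and the noise $W_cz_{\rm hub}$ at the leaf's end. Then $E_F=P_FE$, where $\|E\|\le1$ and $P_F$ selects the links of $F$.

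Let $\tilde z=K^{\tilde\sigma}d$, where $d$ has no component at a leaf in $F$. Apply $d+E_F\tilde z$ to the system $\sigma$. The leaves in $F$ see zero innovations and stay at zero. All other nodes see what they saw in the system $\tilde\sigma$. Hence, for inputs and outputs outside these leaves,
$$K^{\tilde\sigma}-K^\sigma=K^\sigma E_FK^{\tilde\sigma}.\tag{16}$$

Consider increments $\delta_1,\dots,\delta_q$ of $\theta$ whose real and imaginary parts are nonnegative multiples of $1/m$, and whose partial sums keep $\theta$ in $\Omega$. Start from a uniformly random pattern $\sigma_0$ with parameter $\theta$. Realize the increments by flipping disjoint, uniformly random sets $F_1,\dots,F_q$ of negative signs.

By (16) and the product rule for differences, the mixed difference of the hub block of $K$ is a sum over permutations $\pi$ of the hub blocks of
$$K^{\sigma_0}E_{F_{\pi(1)}}K^{\sigma_1}\cdots E_{F_{\pi(q)}}K^{\sigma_q}.$$
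Here $\sigma_i$ is obtained from $\sigma_{i-1}$ by flipping $F_{\pi(i)}$. Disjointness ensures that (16) applies at each stage.

For each $\pi$, the sequence $\sigma_0,\dots,\sigma_q$ is a Markov chain, and each $\sigma_i$ is uniform given its parameter. Every group has at least $m/4$ signs of each kind. For a step $\sigma\to\tilde\sigma$ with increment $\delta$, both $\Pr(c\in F\mid\sigma)$ and $\Pr(c\in F\mid\tilde\sigma)$ are therefore at most $4\|\delta\|_\infty$. Cauchy–Schwarz on each link gives, for any function $f$,
$$\mathbb E\big\|\mathbb E[P_Ff(\tilde\sigma)\mid\sigma]\big\|^2\le(4\|\delta\|_\infty)^2\,\mathbb E\|f(\tilde\sigma)\|^2.$$
Iterating this inequality bounds the mixed difference of $r$ by $q!\,\Gamma^{q+1}\prod_i4\|\delta_i\|_\infty$.

The case $q=1$ gives a locally uniformly convergent subsequence. The bounds of all orders pass to the limit, and mollification shows that the limit is smooth. Every direction is a difference of two nonnegative directions, which completes the proof. ∎

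### 5.4 The lower bounds

**Theorem 2.** *Write $\mathcal L=\log(\kappa(1+\gamma))$. All systems below satisfy A1 and A2.*

*(i) For every $\delta>0$, there are $c>0$ and pairs $(\gamma,\kappa)$ with arbitrarily large $\mathcal L$ that have the following property. Every local design of linear controllers has level at least $c\gamma\mathcal L^{1-\delta}$ on some system with $\rho=1$ and $\gamma_c\le\gamma$.*

*(ii) There are $c>0$ and systems with $\rho=1$, $\gamma_c\le\gamma$ and arbitrarily large $\mathcal L$ on which every linear distributed controller has level at least $c\gamma\mathcal L^{1/4}$.*

*(iii) For every $\rho\ge1$, there is a two-node system with $\kappa=3$ and $\gamma_c\le2$ on which every distributed controller, linear or not, has level at least $\sqrt{\rho/2}$.*

*Proof.* Take the setting of Section 5.3, with $\gamma\le\Gamma\le\ell\gamma$. We show that for large $\ell$,
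$$\Gamma^{n+1}\gtrsim\gamma^{n+1}(\lambda\ell)^n.\tag{17}$$

Let $v$ be uniformly distributed on the box in $\mathcal V^n$ where the real and imaginary parts of all Fourier coefficients have modulus at most $3^{-\ell}/10$. This box lies in $\Omega$. Define the real multilinear map
$$\mathcal D(\delta^1,\dots,\delta^n)=\mathbb E_v\big[\partial_{\delta^1}\cdots\partial_{\delta^n}r(v)+\gamma\lambda\,k(v)\mathcal N(\delta^1)\big],$$
where $\delta^j$ is a direction for $\theta^j$. By Lemma 7, $\|\mathcal D\|\lesssim\Gamma^{n+1}$. We evaluate $\mathcal D$ at $\delta^j=b_j\chi_{\alpha_j}$, with $b_j\in\{\pm1,\pm\mathrm i\}$.

*Some $\alpha_j\ge0$.* The direction $\delta^j$ is parallel to an edge of the box, and the $\mathcal N$ term is zero. Integration along that edge gives
$$\|\mathcal D(\delta^1,\dots,\delta^n)\|\lesssim3^\ell\Gamma^n.\tag{18}$$

*All $\alpha_j<0$.* Take tensor indices $t,s$ with $t_j-s_j=\alpha_j$ for every $j$. Let $g$ be the basis vector with index $s$, and let $\theta^j=v^j+c_j\chi_{\alpha_j}$. An entry $T(\theta^i)_{p_is_i}$ can be nonzero only if $p_i=t_i$ or $p_i\ge s_i>t_i$. So $y_{j-1}$ is supported on indices $p$ with $p_i\ge t_i$ for $i<j$ and $p_j=s_j>t_j$. By causality, $(Z_jy_{j-1})_t=0$.

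The $Z_j$ are bounded uniformly in $m$, so (15) gives in the limit
$$\big[r(\theta)+\gamma\lambda k(\theta)\mathcal N(\theta^1)\big]_{ts}=\gamma^{n+1}\lambda^n\prod_jc_j+O(\Gamma\gamma^{n+1}/\Lambda).$$
Take the mixed difference over $c_j\in\{0,b_j\gamma^{-2}\}$ and multiply by $\gamma^{2n}$. By Lemma 7, replacing the difference quotient by the derivative costs $O(\gamma^{-2}\Gamma^{n+2})$. Since $\Lambda=\gamma^{2n+2}$,
$$\mathcal D(\delta^1,\dots,\delta^n)_{ts}=\gamma^{n+1}\lambda^n\prod_jb_j+O(\ell^{n+2}\gamma^n).\tag{19}$$

Now choose $b_j\in\{\pm1,\pm\mathrm i\}$ and $\omega^j\in\mathbb G$ uniformly and independently. Let $\Sigma$ be the diagonal unitary with entries $\prod_j\chi_{t_j}(\omega^j)$, and put
$$\bar{\mathcal D}(\delta^1,\dots,\delta^n)=\mathbb E\Big[\overline{b_1\cdots b_n}\;\Sigma^{-1}\mathcal D\big(b_1\delta^1(\omega^1\cdot),\dots,b_n\delta^n(\omega^n\cdot)\big)\Sigma\Big].$$
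This map is complex multilinear, and $\|\bar{\mathcal D}\|\le\|\mathcal D\|$. Its value at $(\chi_{\alpha_1},\dots,\chi_{\alpha_n})$ is supported on the entries with $t_j-s_j=\alpha_j$ for all $j$. There is at most one such entry in each row and column.

Expand arguments with $\|\delta^j\|_\infty\le1$ in characters. By (18) and (19),
$$\bar{\mathcal D}(\delta^1,\dots,\delta^n)=\gamma^{n+1}\lambda^n\bigotimes_jT(\delta^j_-)+O\big(3^{(n+1)\ell}\ell^{n+2}\gamma^n\big).$$
The error is $o(\gamma^{n+1})$, because $\gamma=3^{(n+2)\ell}$. Lemma 5(i) now gives (17).

It follows that, for some $c>0$ and all large $m$, the level $c\gamma(\lambda\ell)^{n/(n+1)}$ cannot be attained. Here $\mathcal L$ is comparable to $\ell$. By Lemma 6, a fixed multiple of $\gamma$ bounds $\gamma_c$, and we use that multiple as the number $\gamma$ in the statement. The star gives the exponent $n/(n+1)$, which proves (i) for $n$ large. The lattice has $n=1$ and $\lambda\ell$ comparable to $\sqrt\ell$, which proves (ii).

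For (iii), take a scalar plant without biasing channels, with
$$A=0,\quad B=C_1=W_{12}=1,\quad C_2=0,\quad W_{21}=\rho^{-1/2}.$$
Inequality (2) holds with $\gamma=2$, since $z_1^2+z_2^2\le4(z_1^2+(z_1-z_2)^2)$. Let $z(0)=(0,1)$, let $v_{21}=-W_{21}(z_2-z_1)$ on $[0,T]$, and set the other disturbances to zero. Node 2 sees zero innovations, so $z_2=1$ on $[0,T]$. A level $\Gamma$ must satisfy
$$\|z\|_T^2\le\Gamma^2\big(1+2\|z\|_T^2/\rho\big).$$
Letting $T\to\infty$ gives $\Gamma^2\ge\rho/2$. ∎

## 6 Conclusion

Under A1 and A2, trusted and synchronized node controllers can reject biasing attacks at a level within a factor $C\sqrt\rho\,\log(\kappa(1+\gamma_c))$ of the centralized optimum, when that optimum is known. They need only local models and the existing noisy links. The dependence on $\rho$ is optimal in the worst case, and so is the exponent of the logarithm among local designs of linear controllers.

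For centrally designed linear controllers, the worst-case exponent lies between $1/4$ and $1$, and we have not determined it. We also leave open whether nonlinear controllers can remove the logarithm, and how a bandwidth limit changes the bounds.
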